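\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\lc}{lc}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Direct Proof of the Projection Theorem \\
for Truth Table Invariant Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof of the main theorem of
Bradford, Davenport, England, McCallum and Wilson on truth table invariant
cylindrical algebraic decomposition. The theorem describes the sections of the
equational constraints over a connected analytic submanifold in which a reduced
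projection set is order-invariant. Its original proof quotes two theorems of
McCallum, one of which rests on Zariski's theory of equisingularity. We use none
of these. All the conclusions are read from a single product formula along a
family of straight lines, using only basic complex analysis.
\end{abstract}

\section{Introduction}
\label{sec:Intro}

A cylindrical algebraic decomposition (CAD) divides real space into cells on
which a given problem has a constant answer. When the problem is a list of
formulae, each with an equational constraint, Bradford, Davenport, England,
McCallum and Wilson \cite{BDEMW13} showed that many of the usual projection
polynomials can be omitted. Their main theorem \cite[Theorem~3]{BDEMW13} assumes
that the remaining ones are order-invariant in a connected analytic submanifold.
It makes four assertions about the constraint factors which do not vanish
identically there: they are analytically delineable, their distinct sections are
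disjoint, they are order-invariant in their sections, and the other factors from
the same formula are sign-invariant in those sections.

The proof in \cite{BDEMW13} is brief because the work is done by two quoted
theorems. Our contribution is a proof, about three pages long, which replaces
that whole chain of results. It needs no Weierstrass preparation or Hensel
lifting, no factorisation into irreducible germs, no case distinction on
codimension, and no separate theory for resultants. We assume only the formulae
for discriminants and resultants in terms of roots, the identity and implicit
function theorems, the triviality of coverings of a convex set, and Riemann's
removable singularity theorem. The main theorem appears below, at full strength,
as Theorem~\ref{thm:main}.

\subsection{Background on CAD}
\label{subsec:background}

CAD is due to Collins \cite{Collins75}. We write $x=(x_1,\ldots,x_{n-1})$ and
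$y=x_n$. Degrees, coefficients, leading coefficients ($\lc$), discriminants and
resultants are taken with respect to $y$. A linear polynomial has discriminant
$1$, and $\res(f,1)=1$. As in \cite{McCallum98}, \emph{submanifold} means real
analytic submanifold. Until Section~\ref{sec:alg} we take $n\ge2$, since for
$n=1$ the base is a point and the theorem is trivial.

The \emph{order} $\ord_q f$ is the least degree of a term in the Taylor
expansion of $f$ at $q$. A polynomial is \emph{order-invariant} in a set if it
has the same order at all its points. It then vanishes everywhere or nowhere on
that set. We say $f$ is \emph{nullified} at $p\in\R^{n-1}$ if $f(p,y)$ is the
zero polynomial, and that $f$ \emph{vanishes identically} on
$S\subseteq\R^{n-1}$ if it is nullified at each point of $S$.

\begin{definition}
A polynomial $f$ is \emph{analytically delineable} on a submanifold $S$ if there
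are analytic functions $\theta_1<\cdots<\theta_l$ on $S$, with $l\ge0$, whose
values at each $x\in S$ are the real roots of $f(x,y)$, the multiplicity of each
$\theta_j(x)$ being independent of $x$. Their graphs are the \emph{sections} of
$f$ over $S$.
\end{definition}

The earlier work closest to ours is as follows.
\begin{enumerate}
\item McCallum's lifting theorem \cite{McCallum98} gives the first three
assertions in \cite{BDEMW13}, and his theorem on resultants
\cite[Theorem~2.2]{McCallum99} gives the fourth. The journal version
\cite{BDEMW16} argues in the same way, and recent extensions of the theory
\cite{DEM26,MBM} still take the lifting theorem as given.

\item The lifting theorem is derived from a theorem of Zariski \cite{Zariski75},
which builds on \cite{Zariski65}. McCallum's thesis \cite{McCallum84} has an
analytic account. It treats codimension one by parametrising the irreducible
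factors of a Weierstrass polynomial, and reduces the general case to this by
blowing up.\footnote{The descriptions of \cite{Zariski75,McCallum84} are from
recollection. No proof below depends on them.} Our family of lines plays the
part of the blow-up.

\item Our Lemma~\ref{lem:puiseux} is the classical Puiseux theorem with
parameter, with its usual proof. Its use with Lemma~\ref{lem:factor} to stop
roots from splitting is also known \cite[Theorem~1.1 and
Corollary~1.2]{Parusinski20}. McCallum, Parusi\'nski and P\u{a}unescu
\cite{MPP19} apply it along monomial test curves to validate Lazard's
projection. Our delineability argument follows theirs, with lines as test
curves. Their theorem concerns invariance of the Lazard valuation, which does
not imply order-invariance.

\item Parusi\'nski and P\u{a}unescu \cite{PP17} prove that order is constant in
a Zariski equisingular family by constructing a trivialisation of the ambient
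space. Like them, and Fukui before them, we compute order as a minimum over
curves, but we need no trivialisation. Comparing a Puiseux series with its
conjugates is the classical way to find its characteristic exponents.

\item Projective changes of $y$ are used in \cite{Brown01,Michel24} to cope with
a vanishing leading coefficient. We use reciprocal roots for the same purpose.
\end{enumerate}
What we add is the way these ideas are combined. One product, \eqref{eq:product},
controls all four assertions. Making the direction of the line a parameter then
gives a formula, \eqref{eq:order}, for the order in any codimension.

\subsection{TTICAD}

The following notions are those of \cite{BDEMW13}.

\begin{definition}
A CAD is \emph{truth table invariant} (a \emph{TTICAD}) for quantifier free
formulae $\phi_1,\ldots,\phi_t$ if no $\phi_i$ changes its truth value within a
cell. An \emph{equational constraint} of $\phi_i$ is an equation $f_i=0$ which
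$\phi_i$ implies.
\end{definition}

Since $\phi_i$ is false wherever $f_i\ne0$, its other polynomials matter only
on the zero set of $f_i$. So the basic situation involves just two polynomials,
a constraint $f$ and one other, $g$.

\subsection{Worked Example}
\label{subsec:example}

We illustrate the proof with a variant of an example in \cite{MPP19}. Let
\[
f=(1-y)^2-x_1x_2y^2,\qquad g=1-(1+x_2)y,\qquad S=\{x_1>0,\ x_2=0\}.
\]
The polynomials $\lc(f)=1-x_1x_2$, $\disc(f)=4x_1x_2$ and
$\res(f,g)=x_2(x_2-x_1)$ have orders $0$, $1$ and $1$ throughout $S$. There is
one section, $y=1$, in which $g$ vanishes and $f$ has order $1$.

If $S$ is enlarged to the whole $x_1$-axis then $f$ is still delineable, but its
order rises to $2$ at $(0,0,1)$. Thus the order is not determined by the roots
over $S$. To find it we shall follow the roots along lines which leave $S$.

\section{Projection Operators}
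\label{sec:Project}

\subsection{Roots Depending on Parameters}

Let $U$ be an open complex polydisc with coordinates $z$, and $\Delta$ an open
disc centred at $0$ with coordinate $\tau$. A function $h$ on $U\times\Delta$ is
of \emph{monomial type} if $h=\tau^k\eta$, with $k\ge0$ and $\eta$ holomorphic
and nowhere zero. Its order in $\tau$ at $\tau=0$, written $\ord_\tau h$, is
then the same for every $z$. In particular, $h(z,0)$ vanishes for all $z$ or for
none.

\begin{lemma}\label{lem:factor}
If a finite product of holomorphic functions on $U\times\Delta$ is of monomial
type, then so is each factor.
\end{lemma}

\begin{proof}
Let the product be $\tau^k\eta$. Write the factors as $\tau^{k_j}\eta_j$, with
$\eta_j$ holomorphic and $\eta_j(z,0)\not\equiv0$. By the identity theorem
$\prod_j\eta_j(z,0)\not\equiv0$. Hence $\sum_jk_j=k$ and $\prod_j\eta_j=\eta$,
so no $\eta_j$ has a zero.
\end{proof}

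\begin{lemma}[Puiseux with parameter]\label{lem:puiseux}
Let $G(z,u,Y)$ be monic of degree $d\ge1$ in $Y$, with bounded holomorphic
coefficients on $U\times\{|u|<\varepsilon\}$, and with $d$ distinct roots
whenever $u\ne0$. Put $N=d!$, $\zeta=\exp(2\pi\mathrm{i}/N)$ and
$\Delta=\{|\tau|^N<\varepsilon\}$. Then
\[
G(z,\tau^N,Y)=\prod_{j=1}^d\bigl(Y-\alpha_j(z,\tau)\bigr)
\]
for holomorphic functions $\alpha_j$ on $U\times\Delta$, which are permuted by
the substitution $\tau\mapsto\zeta\tau$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the half-plane $\{\omega\mid\exp\omega\in\Delta\}$. Over
$U\times\Pi$ the roots of $G(z,\exp(N\omega),Y)$ are simple, so locally they are
$d$ holomorphic functions. As $U\times\Pi$ is convex, they are $d$ holomorphic
functions globally. The shift $\omega\mapsto\omega+2\pi\mathrm{i}/N$ preserves
the polynomial, and so permutes these functions. The $N$th power of this
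permutation is the identity. Each root therefore has period $2\pi\mathrm{i}$,
and is a holomorphic function of $z$ and $\tau=\exp\omega\ne0$. The roots are
bounded because the coefficients are, so by Riemann's theorem they extend
holomorphically across $\tau=0$. Both conclusions hold there by continuity.
\end{proof}

\subsection{Equational Constraints}

We now treat one constraint and one other polynomial.

\begin{theorem}\label{thm:pair}
Let $f,g\in\R[x,y]$ have degrees $d\ge1$ and $e\ge0$. Let $S$ be a connected
submanifold of $\R^{n-1}$ at no point of which $f$ is nullified. Suppose that
\[
H=\lc(f)\,\disc(f)\,\res(f,g)
\]
is a non-zero polynomial, order-invariant in $S$. Then $f$ is analytically
delineable on $S$, and in each of its sections $f$ is order-invariant and $g$ is
sign-invariant.
\end{theorem}

\begin{proof}
It is enough to prove this over a neighbourhood in $S$ of each point $p\in S$.
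Indeed, the number of real roots is then locally constant, hence constant. The
$j$th smallest root is analytic, and its multiplicity, the order of $f$ and the
sign of $g$ along it are locally constant, hence constant.

\medskip\noindent\emph{Step 1: the product formula.}
Translate $y$ by a real constant so that $b(x)=f(x,0)$ is non-zero at $p$. This
does not change $H$. Put $f^*=Y^df(x,1/Y)$ and $g^*=Y^eg(x,1/Y)$. At any complex
$x$ with $b(x)\ne0$ the polynomial $f^*/b$ is monic of degree $d$. If its roots
are $\alpha_1,\ldots,\alpha_d$ then
\begin{align}
f(x,y)&=b(x)\prod_j(1-\alpha_jy),\label{eq:factor}\\
H(x)&=\pm\,b(x)^{2d+e-1}\prod_j\alpha_j\,\prod_{j\ne k}(\alpha_j-\alpha_k)\,
\prod_jg^*(x,\alpha_j).\label{eq:product}
\end{align}
To obtain \eqref{eq:product}, substitute $\lc(f)=\pm b\prod_j\alpha_j$ and the
roots $1/\alpha_j$ into the usual formulae. This gives
$\disc(f)=\pm b^{2d-2}\prod_{j\ne k}(\alpha_j-\alpha_k)$ and
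$\res(f,g)=\pm b^e\prod_jg^*(x,\alpha_j)$. These are polynomial identities in
$b$, the $\alpha_j$ and the coefficients of $g$, so they also hold when some
$\alpha_j=0$.

\medskip\noindent\emph{Step 2: a family of lines.}
Let $\sigma(s)$ be a local analytic parametrisation of $S$ with $\sigma(0)=p$,
extended to small complex $s$ by its power series. Let $m$ be the order of $H$
in $S$. For $v\in\C^{n-1}$, expand $H(\sigma(s)+uv)$ in powers of $u$. The
coefficients of $u^0,\ldots,u^{m-1}$ vanish for real $s$, and hence for complex
$s$. At $s=0$ the coefficient of $u^m$ is a non-zero form in $v$. Choose $v_0$
at which it does not vanish.

Let $z=(s,v)$ range over a polydisc $U=U'\times V$ centred at $(0,v_0)$, and let
$|u|<\varepsilon$. If $U$ and $\varepsilon$ are small then, at $x=\sigma(s)+uv$,
the function $H/u^m$ is holomorphic and nowhere zero, $b$ is nowhere zero, and
$f^*/b$ has bounded coefficients. By \eqref{eq:product} the roots of $f^*/b$ are
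distinct for $u\ne0$. So Lemma~\ref{lem:puiseux} gives holomorphic roots
$\alpha_j(z,\tau)$ over the points
\[
X(z,\tau)=\sigma(s)+\tau^Nv.
\]
As $H(X)$ is of monomial type, \eqref{eq:product} and Lemma~\ref{lem:factor}
show that
\begin{equation}\label{eq:key}
\alpha_j,\quad \alpha_j-\alpha_k\ \ (j\ne k)\quad\text{and}\quad
g^*(X,\alpha_j)\quad\text{are all of monomial type.}
\end{equation}

\medskip\noindent\emph{Step 3: delineability and the sign of $g$.}
The value $a_j(s)=\alpha_j(s,v,0)$ does not depend on $v$, since it is
continuous in $v\in V$ and is one of the finitely many roots of
$f^*(\sigma(s),Y)$. By \eqref{eq:key}, each $a_j$ vanishes everywhere or nowhere
on $U'$, and any two agree everywhere or nowhere. So by \eqref{eq:factor} the
distinct complex roots of $f(\sigma(s),y)$ are holomorphic functions
$\theta_1,\ldots,\theta_l$, each of the form $1/a_j$, which never meet and have
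constant multiplicities.

From now on let $s$ lie in the connected set $W$ of real points of $U'$. For
fixed $j$, the closed sets
$\{s\in W\mid\overline{\theta_j(s)}=\theta_k(s)\}$, $1\le k\le l$, are disjoint
and cover $W$, so one of them is $W$. Thus each $\theta_j$ is real everywhere or
nowhere on $W$, and $f$ is analytically delineable on $\sigma(W)$.

Let $\theta=1/a_j$ be a real root. By \eqref{eq:key} the continuous real
function
\[
g(\sigma(s),\theta(s))=\theta(s)^e\,g^*(\sigma(s),a_j(s))
\]
vanishes everywhere or nowhere on $W$, and so has constant sign.

\medskip\noindent\emph{Step 4: the order of $f$.}
Keep this $\theta$, and put $q=(\sigma(s),\theta(s))$ and
$J=\{j\mid a_j=1/\theta\}$. The set $J$ does not depend on $s$. The order of $f$
along a line through $q$ is at least $\ord_qf$. Equality holds unless the lowest
form of $f$ at $q$ vanishes in the direction of the line, and this cannot happen
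for all directions in the open set $V\times\C$. Hence, by \eqref{eq:factor},
\begin{equation}\label{eq:min}
N\ord_qf=\min_{(v,w)\in V\times\C}\ \sum_j
\ord_\tau\Bigl(1-\alpha_j(z,\tau)\bigl(\theta(s)+\tau^Nw\bigr)\Bigr).
\end{equation}
The terms with $j\notin J$ are zero. For $j\in J$ write
$\alpha_j=1/\theta+\sum_{r\ge1}c_r(z)\tau^r$. Let $\kappa_j(z)$ be the least
$r<N$ with $c_r(z)\ne0$, or $N$ if there is none. Then
\[
1-\alpha_j\cdot(\theta+\tau^Nw)
=-\theta\sum_{r=1}^{N}c_r\tau^r-\frac{w}{\theta}\,\tau^N+O(\tau^{N+1})
\]
has order at least $\kappa_j(z)$, with equality for all but at most one $w$.

The point is that $\kappa_j$ can be read from a difference of two roots. We have
\[
\alpha_j(z,\tau)-\alpha_j(z,\zeta\tau)=\sum_{r\ge1}(1-\zeta^r)\,c_r(z)\,\tau^r,
\]
and $\zeta^r\ne1$ for $0<r<N$. So $\kappa_j(z)$ is the smaller of $N$ and the
order in $\tau$ of this difference. By Lemma~\ref{lem:puiseux} the difference is
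$\alpha_j-\alpha_k$ for a fixed $k$. It is therefore identically zero or, by
\eqref{eq:key}, of monomial type. In both cases $\kappa_j$ is independent of
$z$. Now \eqref{eq:min} becomes
\begin{equation}\label{eq:order}
\ord_qf=\frac1N\sum_{j\in J}\kappa_j,
\end{equation}
which is independent of $s$.
\end{proof}

\subsection{The Projection Operator for TTICAD}

An \emph{irreducible basis} is a finite set of irreducible, pairwise coprime
polynomials in $\Z[x,y]$, each of positive degree in $y$. McCallum's projection
$P$ of such a set consists of the coefficients and discriminants of its
elements, and the resultants of pairs of distinct elements. Take irreducible
bases $\mathcal{A}=(A_1,\ldots,A_t)$ and subsets $\mathcal{E}=(E_1,\ldots,E_t)$,
where $E_i\subseteq A_i$, and write $E=\bigcup_iE_i$.

\begin{definition}[\cite{BDEMW13}]
The \emph{reduced projection} $P_{\mathcal{E}}(\mathcal{A})$ consists of
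\begin{itemize}
\item the elements of each $P(E_i)$;
\item $\res(f,g)$ for each $i$, $f\in E_i$ and $g\in A_i\setminus E_i$;
\item $\res(f,\hat f)$ for $f\in E_i$ and $\hat f\in E_j$, where $i<j$ and
$f\ne\hat f$.
\end{itemize}
\end{definition}

\begin{theorem}[Theorem 3 of \cite{BDEMW13}]\label{thm:main}
Suppose that all elements of $P_{\mathcal{E}}(\mathcal{A})$ are order-invariant
in a connected submanifold $S$ of $\R^{n-1}$. Let $E'$ be the set of those
$f\in E$ which do not vanish identically on $S$. Then:
\begin{enumerate}
\item[(a)] every $f\in E'$ is analytically delineable on $S$;
\item[(b)] distinct sections over $S$ of elements of $E'$ are disjoint;
\item[(c)] every $f\in E'$ is order-invariant in each of these sections;
\item[(d)] for each $i$, every $g\in A_i\setminus E_i$ is sign-invariant in each
section over $S$ of each $f\in E_i\cap E'$.
\end{enumerate}
\end{theorem}

\begin{proof}
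Let $f\in E_i\cap E'$. Some coefficient of $f$ is non-zero at a point of $S$.
Being order-invariant, it is non-zero throughout $S$, so $f$ is nullified at no
point of $S$. Also $\disc(f)\ne0$, because $f$ is irreducible.

Let $g$ be $1$, an element of $A_i\setminus E_i$, or an element of $E'$ other
than $\pm f$. Then $g$ is coprime to $f$, so $\res(f,g)\ne0$. This resultant is
$1$ or, up to sign, belongs to $P_{\mathcal{E}}(\mathcal{A})$. Since orders add
under multiplication, Theorem~\ref{thm:pair} applies to $f$ and $g$.

The first choice of $g$ gives (a), and shows that $f$ is order-invariant in its
own sections. The second gives (d). For the third, suppose a section $\gamma$ of
$f$ meets a section of $g$. By sign-invariance $g$ vanishes throughout $\gamma$.
As $\gamma$ is connected it lies in that one section of $g$, and as both are
graphs over $S$ they coincide. Since $f$ and $-f$ have the same sections, this
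proves (b). Finally, (b) shows that $f$ has order $0$ in any section which is
not its own, and this completes (c).
\end{proof}

\begin{remark}
Implementations often keep only the first few coefficients of $f$, starting from
the leading one, provided these have at most finitely many common real zeros.
The proof covers this convention. The non-leading coefficients served only to
show that $f\in E'$ is nullified nowhere on $S$. That remains true, since either
a retained coefficient has no zero on $S$, or $S$ is a point.
\end{remark}

\begin{remark}\label{rem:mccallum}
The case $t=1$, $E_1=A_1$ is McCallum's lifting theorem in the form
\cite[Theorem~1]{BDEMW13}, which is thus proved along the way. His theorem on
resultants \cite{McCallum99} allows any connected set on which $f$ is
delineable. That generality is neither needed nor reproved here.
\end{remark}

\subsection{Worked Example}

Return to Section~\ref{subsec:example}, with $\sigma(s)=(1+s,0)$, $v_0=(0,1)$
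and $N=2$. Then $X=(1+s+\tau^2v_1,\ \tau^2v_2)$ and the reciprocal roots are
\[
\alpha_\pm=1\pm\tau\rho,\qquad\text{where }\rho=\sqrt{v_2(1+s+\tau^2v_1)}
\text{ is close to }1.
\]
As \eqref{eq:key} predicts, $\alpha_\pm$, $\alpha_+-\alpha_-=2\tau\rho$ and
$g^*(X,\alpha_\pm)=\tau(\pm\rho-\tau v_2)$ are of monomial type. Setting
$\tau=0$ gives the double root $y=1$ and shows that $g$ vanishes there. The
substitution $\tau\mapsto-\tau$ exchanges the roots, so $\kappa_\pm=1$, and
\eqref{eq:order} gives the order $(1+1)/2=1$.

\section{Algorithm Description and Proof}
\label{sec:alg}

For completeness we deduce the correctness of Algorithm~1 of \cite{BDEMW13},
along the same lines as that paper. The input is a list of quantifier free
formulae $\phi_i$ with non-constant equational constraints $f_i=0$. Let $B_i$ be
an irreducible basis formed from the factors of positive degree of the
polynomials in $\phi_i$, and let $F_i\subseteq B_i$ consist of the factors of
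$f_i$. Let $\mathfrak{P}$ consist of $P_{\mathcal{F}}(\mathcal{B})$, where
$\mathcal{B}=(B_i)$ and $\mathcal{F}=(F_i)$, together with the contents of all
the input polynomials.

If $n=1$ the algorithm divides $\R$ at the roots of the $f_i$. Otherwise it
proceeds as follows.
\begin{enumerate}
\item Apply McCallum's algorithm \texttt{CADW} \cite{McCallum98} to
$\mathfrak{P}$, obtaining a CAD $\mathcal{D}'$ of $\R^{n-1}$. If it fails,
return \textbf{FAIL}.
\item If some $f_i$ vanishes identically on a cell of $\mathcal{D}'$ of positive
dimension, return \textbf{FAIL}.
\item Divide the cylinder over each cell $c$ into sections and the sectors
between them. For each $i$, use the sections of $B_i$ if $f_i$ vanishes
identically on $c$, and those of $F_i$ otherwise.
\end{enumerate}
We take the subroutine \texttt{CADW} with the specification used in
\cite{BDEMW13}. It fails if its input is not well oriented in the sense of
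\cite{McCallum98}. Otherwise it returns a CAD into connected submanifolds in
which the input is order-invariant. (The lifting theorem behind it is the one in
Remark~\ref{rem:mccallum}.) The list $(\phi_i)$ is \emph{well oriented} if
$n=1$, or if $\mathfrak{P}$ is well oriented and each $f_i$ is nullified at only
finitely many points.

\begin{corollary}[\cite{BDEMW13}]
With \texttt{CADW} as specified, the algorithm returns a TTICAD if the list is
well oriented, and \textbf{FAIL} otherwise.
\end{corollary}

\begin{proof}
If $n=1$, each cell is a point or an interval on which every $\phi_i$ is false.
If $n>1$ and \texttt{CADW} fails, the list is not well oriented. So suppose it
succeeds, and let $c\in\mathcal{D}'$. The contents are sign-invariant in $c$,
and each element of $F_i$ is nullified everywhere or nowhere on $c$. Hence $f_i$
is nullified everywhere or nowhere on $c$. So step~2 fails exactly when some
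$f_i$ is nullified at infinitely many points. Suppose it does not fail, and fix
$i$.

If $c$ is a point, the cells over it are points and intervals. On an interval,
either $f_i$ has no zero and $\phi_i$ is false, or $B_i$ was used and every
polynomial in $\phi_i$ has constant sign.

If $\dim c>0$, apply Theorem~\ref{thm:main} to $\mathcal{B}$ and $\mathcal{F}$.
By (a) and (b), step~3 does partition $c\times\R$ into sections and sectors. In
a section of an element of $F_i$, all of $B_i$ is sign-invariant by (c) and (d),
and hence so is every polynomial in $\phi_i$. In any other cell $f_i$ has no
zero, so $\phi_i$ is false.
\end{proof}

\section{Conclusions}

We have proved the projection theorem for TTICAD directly. Along lines leaving
the base cell in a generic direction, order-invariance makes the product
\eqref{eq:product} a function of monomial type, and its factors inherit this
property. The reciprocal roots keep the degree constant, their differences give
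delineability and order-invariance, and the values of $g^*$ give sign-invariance
and disjointness.

\subsection{Future Work}

Two questions are left open by this article.
\begin{itemize}
\item Can the same factorisation show when $g$ is order-invariant in the
sections of $f$, as is needed to use constraints at several levels \cite{DEM26}?
\item Is the argument a convenient basis for a machine-checked proof of
McCallum's projection and its reduced forms?
\end{itemize}

\end{document}
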